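# The evaluation complexity of split pseudomonotone variational inequalities, and a linesearch method for the bilevel problem

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how many evaluations of the mappings are needed to bring the residual of a solvable split pseudomonotone variational inequality, posed on a bounded set in Hilbert space, below $\varepsilon$. For deterministic methods the answer is an explicit sum involving the modulus of continuity of the mappings and the Kolmogorov widths of their ranges. It is exact up to absolute constant factors in the count and in $\varepsilon$. Auxiliary problems that need no evaluations are not counted. One linesearch method attains the bound without knowing the modulus or the widths. For a strongly monotone Lipschitz upper-level mapping, the method also converges strongly to the solution of the bilevel problem, provided that the lower-level mappings are uniformly continuous on bounded sets.

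**Keywords** Bilevel split variational inequality · Pseudomonotone mapping · Linesearch · Oracle complexity · Kolmogorov widths

**Mathematics Subject Classification (2020)** 47J25 · 65K15 · 90C60

## 1 Introduction

Let $\mathcal H_1,\mathcal H_2$ be real Hilbert spaces, $C\subset\mathcal H_1$ and $Q\subset\mathcal H_2$ nonempty closed convex sets, and $A:\mathcal H_1\to\mathcal H_2$ a bounded linear operator. For $F:C\to\mathcal H_1$, write
$$\mathrm{Sol}(C,F)=\{x\in C:\langle F(x),y-x\rangle\ge0\ \ \forall y\in C\}.$$
Given also $G:Q\to\mathcal H_2$, the split variational inequality problem (SVIP) of Censor, Gibali and Reich [6] asks for a point of
$$\Omega=\{x\in\mathrm{Sol}(C,F):Ax\in\mathrm{Sol}(Q,G)\}.$$
Its bilevel version [2, 3] selects one such point through a strongly monotone mapping $\Phi$:
$$\text{find }x^*\in\Omega\text{ with }\langle\Phi(x^*),x-x^*\rangle\ge0\quad\forall x\in\Omega.\tag{BSVIP}$$

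Anh [3] used linesearches to solve (BSVIP) for pseudomonotone $F$ and $G$ that need not be Lipschitz. He assumed instead that they send weakly convergent sequences to strongly convergent ones, and proved strong convergence without a rate. Further convergence theorems appear in [5, 19]. His assumption has two consequences on bounded sets: the mappings are uniformly continuous, and their ranges are relatively compact. We ask how fast the problem can be solved with these two properties.

On $D=\{x\in C:Ax\in Q\}$ consider the residual
$$\mathrm{res}(x)=\max\{\|x-P_C(x-F(x))\|,\ \|Ax-P_Q(Ax-G(Ax))\|\},$$
which vanishes exactly on $\Omega$. A point $x\in D$ with $\mathrm{res}(x)\le\varepsilon$ is an *$\varepsilon$-solution*. Suppose that $F,G$ are pseudomonotone with modulus of continuity $\omega$, that $\Omega\ne\emptyset$, and that the $j$th Kolmogorov width of $F(C)\cup A^*G(Q)$ is at most $s_j$. For bounded data, normalized as in Definition 2, let $\mathrm{comp}(\varepsilon)$ be the least number of evaluations of $F$ and $G$ with which a deterministic method can guarantee an $\varepsilon$-solution. Put
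$$\mathcal N(\varepsilon)=\sum_{j\ge1}\log_+\frac{\min\{1,s_j/\varepsilon\}}{\omega^{-1}(\varepsilon)\sqrt j},\tag{1}$$
where $\log_+t=\log\max\{1,t\}$. Our main result is that, with an absolute constant $c$,
$$\tfrac13\,\mathcal N(2048\,\varepsilon)\le\mathrm{comp}(\varepsilon)\le c\,\mathcal N(\varepsilon/150)\qquad(0<\varepsilon\le1/12).\tag{2}$$
For example, if $\omega(t)=t^\nu$ and $s_j=j^{-a}$, the complexity has order $\varepsilon^{-p}$, where
$$p=\frac2\nu\min\Big\{1,\frac{1+\nu}{1+2a}\Big\}.\tag{3}$$
Randomization does not improve this exponent. The upper bound is attained by a procedure that uses neither $\omega$ nor $(s_j)$. Repeated calls with $\varepsilon_k\to0$ give a sequence converging strongly to the solution of (BSVIP). Only evaluations of $F$ and $G$ are counted, and the auxiliary problems that we solve are more expensive than projections.

We recall the closest complexity results. For one variational inequality with a $\nu$-Hölder mapping, Dang and Lan [9] proved the rate $O(k^{-\nu/2})$, which corresponds to the first regime in (3). Anagnostides et al. [1] combined an extragradient step with the ellipsoid method. For Lipschitz mappings satisfying the Minty condition, their bound is polynomial in the dimension and in $\log(1/\varepsilon)$. For convex problems, Rodomanov and Nesterov [20] combine the subgradient and ellipsoid methods, Gladin [10] adapts a cutting plane method to an unknown finite dimension, and Bullins et al. [4] obtain rates for general sets of subgradients from fat-shattering dimensions. We know of no earlier matching bounds in terms of widths and a modulus of continuity for the SVIP.

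Several ingredients are borrowed.

- Separation by a linesearch is due to Konnov [13] and Iusem and Svaiter [11].
- Our choice of iterates adapts the method of inscribed ellipsoids [12, 23] to Hilbert space. Volume is replaced by a Gaussian relative entropy, an objective used for classification in [8].
- Log-determinant bounds of the kind we use appear for the second-order perceptron [7].
- The outer iteration is a shrinking scheme as in [21].
- The lower bounds use the resisting oracle of Nemirovsky and Yudin [17] and random orthonormal systems as in [24].

Two further points make the bounds meet. The iterates move along a short path, so that continuity yields width estimates in addition to those assumed. Also, a running maximum turns a hard piecewise affine function into an inverse strongly monotone mapping that is equally hard.

Section 2 contains definitions and lemmas. Section 3 presents the algorithm, its convergence and the upper bound. Section 4 proves the lower bounds and works out examples.

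## 2 Preliminaries

The metric projection onto a nonempty closed convex set $Y$ is denoted by $P_Y$. Its variational characterization gives
$$\langle h,y-v\rangle\ge\|y-v\|^2\quad\text{whenever }y\in Y,\ v=P_Y(y-h).\tag{4}$$
We write $g\otimes g$ for the operator $x\mapsto\langle g,x\rangle g$. Logarithms are natural unless a base is shown. The Kolmogorov widths [18] of a bounded set $K$ are
$$d_j(K)=\inf_{\dim V\le j}\ \sup_{g\in K}\mathrm{dist}(g,V),$$
where $V$ runs over linear subspaces. They tend to zero exactly when $K$ is relatively compact.

**Definition 1** A mapping $T$ is

(i) *pseudomonotone* if $\langle T(y),x-y\rangle\ge0$ implies $\langle T(x),x-y\rangle\ge0$;

(ii) *$\beta$-strongly monotone* if $\langle T(x)-T(y),x-y\rangle\ge\beta\|x-y\|^2$;

(iii) *$\beta$-inverse strongly monotone* if $\langle T(x)-T(y),x-y\rangle\ge\beta\|T(x)-T(y)\|^2$;

(iv) *of modulus $\omega$* if $\|T(x)-T(y)\|\le\omega(\|x-y\|)$.

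Here $\beta>0$, and $x,y$ range over the domain of $T$.

**Definition 2** Let $1=s_1\ge s_2\ge\dots\ge0$, and let $\omega$ be a concave increasing bijection of $[0,\infty)$ with $\omega(1)\ge1$. The class $\mathcal P(s,\omega)$ consists of the SVIPs, in arbitrary Hilbert spaces, such that

(i) $\Omega\neq\emptyset$, $\operatorname{diam}C\le1$ and $\|A\|\le1$;

(ii) $F$ and $G$ are pseudomonotone and of modulus $\omega$;

(iii) $K=F(C)\cup A^*G(Q)$ lies in the unit ball, and $d_j(K)\le s_j$ for all $j\ge1$.

A method knows $C,Q,A$ and may know $s,\omega$. It learns about $F$ and $G$ only by evaluating them at adaptively chosen points. The number $\mathrm{comp}(\varepsilon)$ refers to the worst case over $\mathcal P(s,\omega)$. Note that $\omega^{-1}$ is convex, vanishes at $0$, and satisfies $\omega^{-1}(t)\le t$ on $[0,1]$.

The first lemma is a standard case of Mosco's stability theory [16].

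**Lemma 1** *Let $\Phi:C\to\mathcal H_1$ be $\beta$-strongly monotone and Lipschitz. Let $C\supset X_0\supset X_1\supset\cdots$ be closed convex sets with nonempty intersection $X_\infty$. Then the unique points $u^k\in\mathrm{Sol}(X_k,\Phi)$ converge strongly to the unique point $\bar u\in\mathrm{Sol}(X_\infty,\Phi)$.*

*Proof* Since $\bar u\in X_k$, we have $\beta\|u^k-\bar u\|^2\le\langle\Phi(\bar u),\bar u-u^k\rangle$. Hence $\{u^k\}$ is bounded. Its weak cluster points lie in $X_\infty$, so the upper limit of the right side is at most zero. □

Let $\mathcal S$ be the set of positive, invertible, self-adjoint operators $\Sigma$ on $\mathcal H_1$ for which $\Sigma-I$ has finite rank. Fix $u\in\mathcal H_1$ and $\sigma>0$. For $(x,\Sigma)\in\mathcal H_1\times\mathcal S$ put
$$h_{x,\Sigma}(g)=\langle g,x\rangle+\sigma\langle\Sigma g,g\rangle^{1/2},$$
$$\Psi(x,\Sigma)=\frac{\|x-u\|^2}{\sigma^2}+\operatorname{tr}(\Sigma-I)-\log\det\Sigma\ \ge0.$$
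Thus $h_{x,\Sigma}$ is the support function of an ellipsoid centered at $x$. The next lemma is an analogue of the volume inequality of [12, 23].

**Lemma 2** *Given two pairs $(x,\Sigma)$ and $(x',\Sigma')$, let $\bar x=(x+x')/2$ and let $\bar\Psi$ be the mean of their two values of $\Psi$. Call $\Gamma\in\mathcal S$ admissible if $h_{\bar x,\Gamma}\le\max\{h_{x,\Sigma},h_{x',\Sigma'}\}$ everywhere.*

(i) *Some admissible $\Gamma$ satisfies $\Psi(\bar x,\Gamma)\le\bar\Psi-\|x-x'\|^2/(4\sigma^2)$.*

(ii) *If $h_{x',\Sigma'}(g)\le\langle g,x\rangle$ for some $g\ne0$, then some admissible $\Gamma$ satisfies $\Psi(\bar x,\Gamma)\le\bar\Psi-\log(9/8)$.*

*Proof* Put $d=(x-x')/(2\sigma)$, $R=\Sigma^{1/2}$ and $\Lambda=(R^{-1}\Sigma'R^{-1})^{1/2}$. Define
$$\Gamma_0=R\Lambda R,\qquad\Gamma_1=\Gamma_0+d\otimes d,\qquad\Gamma_2=R\Big(\frac{I+\Lambda}2\Big)^2R.$$
These operators leave a common finite-dimensional subspace invariant and equal the identity on its orthogonal complement. The usual rules for traces and determinants therefore apply.

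For a vector $q$, set
$$a=\|Rq\|,\quad a'=\|\Lambda Rq\|,\quad t=\langle q,d\rangle,\quad m=\max\{a+t,a'-t\}.$$
Admissibility means that $\langle\Gamma q,q\rangle^{1/2}\le m$ for all $q$. We have $\langle\Gamma_2q,q\rangle^{1/2}\le(a+a')/2\le m$. Also $\langle\Gamma_0q,q\rangle\le aa'$, so
$$\langle\Gamma_1q,q\rangle\le aa'+t^2\le(m-t)(m+t)+t^2=m^2.$$
Thus all three operators are admissible.

Next, $\Gamma_0\preceq\Gamma_2\preceq(\Sigma+\Sigma')/2$ and $\det\Gamma_0=(\det\Sigma\det\Sigma')^{1/2}$. With the parallelogram law this gives $\Psi(\bar x,\Gamma_0)\le\bar\Psi-\|d\|^2$, which is (i). Adding $d\otimes d$ raises the trace by exactly $\|d\|^2$. Denoting the eigenvalues of $\Lambda$ by $\lambda_i$, we obtain
$$\Psi(\bar x,\Gamma_1)\le\bar\Psi-\log\big(1+\langle\Gamma_0^{-1}d,d\rangle\big),\qquad
\Psi(\bar x,\Gamma_2)\le\bar\Psi-\sum_i\log\frac{(1+\lambda_i)^2}{4\lambda_i}.$$
Every term of the last sum is nonnegative.

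For (ii), take $q=g$. The hypothesis says that $t\ge a'/2$. If $a'\ge a/2$, the Cauchy–Schwarz inequality gives $\langle\Gamma_0^{-1}d,d\rangle\ge t^2/(aa')\ge1/8$, and we take $\Gamma_1$. Otherwise some $\lambda_i$ is less than $1/2$. Its term in the sum exceeds $\log(9/8)$, and we take $\Gamma_2$. □

The last lemma supplies the hard instances. Its inequality is a discrete relative of Tanaka's estimate for the reflection map [22].

**Lemma 3** *Let $\theta>0$, let $y_1,\dots,y_m$ be continuous affine functions with gradients $g_1,\dots,g_m$, and let $f=\max_iy_i$. Define*
$$\pi_0=\max\{0,f-\theta\},\quad\pi_i=\max\{\pi_{i-1},y_i\},\quad p_i=\frac{\pi_i-\pi_{i-1}}\theta,\quad F=\sum_{i=1}^mp_ig_i.$$

(i) *We have $p_i\ge0$ and $\sum_ip_i=\min\{1,\max\{0,f\}/\theta\}$.*

(ii) *The value $F(x)$ is unchanged if we append to the list functions whose values at $x$ are at most $f(x)$.*

(iii) *With $q_i=p_i(x)-p_i(x')$,*
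$$\langle F(x)-F(x'),x-x'\rangle\ge\frac\theta2\Big[\Big(\sum_iq_i\Big)^2+\sum_iq_i^2\Big].$$

*Proof* Parts (i) and (ii) follow from the definitions and $\pi_m=\max\{0,f\}$. For (iii), mark values at $x'$ with a prime. If $p_i>0$ then $y_i=\pi_i$, while always $y_i'\le\pi_i'$. Hence $p_i(y_i-y_i')\ge p_i(\pi_i-\pi_i')$, and the same holds with $x$ and $x'$ interchanged. Put $t_i=q_1+\dots+q_i$. Then
$$\langle F(x)-F(x'),x-x'\rangle=\sum_iq_i(y_i-y_i')\ge\sum_iq_i(\pi_i-\pi_i')=(\pi_0-\pi_0')t_m+\theta\sum_iq_it_i.$$
The first term on the right is nonnegative, because $\pi_0$ and $\sum_i p_i$ are both nondecreasing functions of $f$. Finally, $2\sum_iq_it_i=t_m^2+\sum_iq_i^2$. □

## 3 The algorithm and convergence analysis

For convergence we need the following assumptions.

$(A_1)$ $F$ and $G$ are pseudomonotone, and $\Omega\ne\emptyset$.

$(A_2)$ $F$ and $G$ are uniformly continuous on bounded subsets of $C$ and $Q$.

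$(A_3)$ $\Phi:C\to\mathcal H_1$ is strongly monotone and Lipschitz.

Two comments relate these to [3].

i) The weak-to-strong continuity assumed there implies $(A_2)$. Indeed, two bounded sequences whose difference tends to zero have a common weak limit along a subsequence.

ii) It also makes the images of bounded sets relatively compact. So if $C$ and $Q$ are bounded, a problem satisfying the hypotheses of [3] belongs, after rescaling, to a class $\mathcal P(s,\omega)$ with $s_j\to0$.

The first algorithm looks for an $\varepsilon$-solution near a given point and improves an outer approximation of $\Omega$.

---

**Algorithm 1** The input is a closed convex set $X$ with $\Omega\subset X\subset D$, a point $u\in\mathcal H_1$, and $\varepsilon,\delta\in(0,1]$.

**(S0)** Set $r=1$, $\gamma=\varepsilon$ and $N=1$. Let $\mathcal L$ be an empty list.

**(S1)** Put $Z=\{x\in X:\|x-u\|\le r\}$. If $Z=\emptyset$, stop and return $X$ and the last stored point, if there is one.

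**(S2)** Put $\sigma^2=20/N$ and
$$\mathcal F=\{(x,\Sigma)\in Z\times\mathcal S:\ h_{x,\Sigma}(g)\le\langle g,x'\rangle\text{ for all }(x',g)\in\mathcal L\}.$$
Choose $(x,\Sigma)\in\mathcal F$ with $\Psi(x,\Sigma)\le\inf_{\mathcal F}\Psi+1/60$.

**(S3)** Evaluate $F(x)$ and $G(Ax)$. If $\mathrm{res}(x)\le\varepsilon$, store $x$, set $r=\|x-u\|-\delta$ and go to (S1).

**(S4)** Choose $(Y,T,B)\in\{(C,F,I),(Q,G,A)\}$ such that $y=Bx$ and $v=P_Y(y-T(y))$ satisfy $\|y-v\|>\varepsilon$. Keep $\gamma$, or halve it as often as necessary, so that
$$w=y-\gamma\frac{y-v}{\|y-v\|}\quad\text{satisfies}\quad\|T(w)-T(y)\|\le\frac\varepsilon2.$$

**(S5)** Put $g=B^*T(w)$ and replace $X$ by $\{z\in X:\langle T(w),Bz-w\rangle\le0\}$. If $\mathcal L$ has fewer than $N$ entries, append $(x,g)$. Otherwise empty $\mathcal L$ and double $N$. Go to (S1).

---

**Algorithm 2** Choose sequences $\varepsilon_k,\delta_k\in(0,1]$ tending to zero, and put $X_0=D$. For $k=0,1,\dots$:

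**(T1)** Let $u^k$ be the point of $\mathrm{Sol}(X_k,\Phi)$.

**(T2)** Run Algorithm 1 with input $(X_k,u^k,\varepsilon_k,\delta_k)$. Call the returned set $X_{k+1}$ and the returned point $x^k$. If no point is returned, put $x^k=u^k$.

---

The problem in (S2) is convex in $(x,\Sigma^{1/2})$. Neither (S2) nor (T1) evaluates $F$ or $G$. We call an execution of (S5) a *cut*, and the part of a run with a fixed $N$ a *pass*. A pass is *complete* if it ends by doubling $N$, in which case it contains $N+1$ cuts.

**Theorem 1** *Assume $(A_1)$ and $(A_2)$. Then Algorithm 1 is well defined and stops. It returns a closed convex set $X^+$ with $\Omega\subset X^+\subset X$. If $\mathrm{dist}(u,X^+)\le1$, it also returns an $\varepsilon$-solution $x$ with*
$$\|x-u\|<\mathrm{dist}(u,X^+)+\delta\le\mathrm{dist}(u,\Omega)+\delta.\tag{5}$$
*If $(A_3)$ holds as well, the sequence $\{x^k\}$ of Algorithm 2 converges strongly to the unique solution of (BSVIP).*

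*Proof* The argument has five steps.

**Step 1.** *The linesearch stops, every cut preserves $\Omega$, and after a cut $(x,g)$ we have*
$$\langle g,x-z\rangle\ge\tau\varepsilon/4\quad\forall z\in X,\tag{6}$$
*where $\tau>0$ is fixed throughout the run.*

Since $\gamma\le\varepsilon<\|y-v\|$, the point $w$ lies in $[y,v]\subset Y$. Thus $F$ is evaluated only within distance $2$ of $u$, and $G$ only within distance $\|A\|+1$ of $Au$. On the corresponding bounded convex subsets of $C$ and $Q$, both mappings are uniformly continuous and hence bounded. Choose $\tau\in(0,\varepsilon]$ so that, on these sets, arguments at distance at most $\tau$ have values at distance at most $\varepsilon/2$. Then $\gamma$ is halved only when $\gamma>\tau$. So $\gamma\ge\tau/2$ at all times.

By (4) and the test in (S4),
$$\langle T(w),y-w\rangle\ge\gamma(\|y-v\|-\varepsilon/2)\ge\tau\varepsilon/4.$$
Adding $\langle T(w),w-Bz\rangle\ge0$ gives (6).

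If $z\in\Omega$, then $\langle T(Bz),w-Bz\rangle\ge0$. Pseudomonotonicity gives $\langle T(w),w-Bz\rangle\ge0$, so $z$ survives the cut. In particular, (6) shows that $g\ne0$.

**Step 2.** *If $Z\ne\emptyset$, then $\mathcal F\neq\emptyset$ and*
$$\inf_{\mathcal F}\Psi\le\frac N{20}+\log\det(I+M),\qquad M=\frac{320}{\tau^2\varepsilon^2N}\sum_{(x',g)\in\mathcal L}g\otimes g.\tag{7}$$

Take $z\in Z$ and $\Sigma=(I+M)^{-1}$, and put $\Delta=\tau\varepsilon/4$. For each $(x',g)\in\mathcal L$ we have $M\succeq\sigma^2\Delta^{-2}g\otimes g$, and therefore $\sigma^2\langle\Sigma g,g\rangle\le\Delta^2$. By (6), $(z,\Sigma)\in\mathcal F$. Since $\|z-u\|\le1$ and $\Sigma\preceq I$, inequality (7) follows.

**Step 3.** *Consider a complete pass, with cuts $(x_t,g_t)$, $1\le t\le N+1$. Form $M$ from $g_1,\dots,g_N$. There is a number $W$ such that*
$$W\ge\frac N5,\qquad\frac34W\le\log\det(I+M),\qquad\sum_{t=1}^N\|x_{t+1}-x_t\|\le8\sqrt W.\tag{8}$$

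Let $\mathcal F_t$ be the set from which $(x_t,\Sigma_t)$ was chosen, and let $\psi_t=\inf_{\mathcal F_t}\Psi$. The sets $\mathcal F_t$ decrease, because $Z$ shrinks and $\mathcal L$ grows.

Apply Lemma 2 to $(x_t,\Sigma_t)$ and $(x_{t+1},\Sigma_{t+1})$. Both pairs lie in $\mathcal F_t$. Hence so does $(\bar x,\Gamma)$ for every admissible $\Gamma$, and $\Psi(\bar x,\Gamma)\ge\psi_t$. Moreover $\bar\Psi\le(\psi_t+\psi_{t+1})/2+1/60$, and the hypothesis of part (ii) holds with $g=g_t$. Part (ii) gives
$$\psi_{t+1}-\psi_t\ge2\log\tfrac98-\tfrac1{30}>\tfrac15.$$
Part (i) then gives
$$\|x_{t+1}-x_t\|^2\le\sigma^2\big(2(\psi_{t+1}-\psi_t)+\tfrac1{15}\big)\le3\sigma^2(\psi_{t+1}-\psi_t).$$

Put $W=\psi_{N+1}$. As $\psi_1\ge0$, we have $W\ge N/5$. Thus $N/20\le W/4$, and (7) yields the second inequality in (8). By Cauchy–Schwarz, the sum in (8) is at most $(3N\sigma^2W)^{1/2}=(60W)^{1/2}$.

**Step 4.** *Algorithm 1 stops and has the stated output.*

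By (8), every complete pass satisfies
$$\frac{3N}{20}\le\operatorname{tr}M\le\frac{320}{\tau^2\varepsilon^2}\max_t\|g_t\|^2.$$
By Step 1, the right side is bounded independently of the pass. So there are finitely many cuts. Each stored point lowers $r$ by at least $\delta$, so at most $1+1/\delta$ points are stored. Hence the algorithm stops.

At termination $r<\mathrm{dist}(u,X^+)$. If nothing was stored, then $r=1$. Otherwise $r=\|x-u\|-\delta$ for the last stored point $x$, which proves (5).

**Step 5.** *The sequence $\{x^k\}$ converges strongly to the solution of (BSVIP).*

The sets $X_k$ decrease, and their intersection $X_\infty$ contains $\Omega$. By Lemma 1, $u^k\to\bar u\in\mathrm{Sol}(X_\infty,\Phi)$. Consequently
$$\mathrm{dist}(u^k,X_{k+1})\le\|u^k-u^{k+1}\|\to0.$$
For large $k$, then, $x^k$ is an $\varepsilon_k$-solution, and (5) gives $x^k\to\bar u$. The residual is continuous, so $\bar u\in\Omega$. Since $\Omega\subset X_\infty$, the point $\bar u$ solves (BSVIP). Strong monotonicity gives uniqueness. □

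We now count evaluations.

**Theorem 2** *There is an absolute constant $c$ such that, on every problem of every class $\mathcal P(s,\omega)$, Algorithm 1 makes at most*
$$c\,\mathcal N(\varepsilon/150)+2/\delta$$
*evaluations of $F$ and $G$. If $\mathrm{dist}(u,\Omega)\le1$, in particular if $u\in C$, it returns an $\varepsilon$-solution satisfying (5).*

*Proof* The last assertion follows from Theorem 1. In the proof of that theorem we may take $\tau=\omega^{-1}(\varepsilon/2)$. Put
$$b_j=\frac{26\min\{1,s_j/\varepsilon\}}{\tau\sqrt j}.$$
This sequence is nonincreasing and tends to zero, and $b_1=26/\tau>1$. Let $n\ge2$ be the first index with $b_n\le1$, and set
$$E=\sum_{j<n}(1+\log b_j).$$
Then $n\le2E$. Since $26e<75$ and $\omega^{-1}(\varepsilon/150)\le\tau/75$, we also have $E\le\mathcal N(\varepsilon/150)$.

Fix a complete pass, with $W$ and $M$ as in (8). Let $\mu_1\ge\mu_2\ge\cdots$ be the nonzero eigenvalues of $M$, followed by zeros.

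**Step 1.** *For every $j\ge1$,*
$$\sum_{i>2j}\mu_i\le jb_j^2+\frac{b_j^4W}{40}.\tag{9}$$

If $\dim V\le2j$, Ky Fan's maximum principle gives
$$\sum_{i>2j}\mu_i\le\operatorname{tr}\big((I-P_V)M\big)\le\frac{320}{\tau^2\varepsilon^2}\max_{t\le N}\mathrm{dist}(g_t,V)^2.\tag{10}$$
Suppose first that $s_j\le\varepsilon$. All $g_t$ lie in $K$, so (10) gives the bound $320s_j^2/(\tau\varepsilon)^2\le jb_j^2$.

Suppose now that $s_j>\varepsilon$, so that $b_j=26/(\tau\sqrt j)$. Divide the polygonal path through $x_1,\dots,x_N$ into $j$ arcs of equal length. In each arc containing a vertex, select one vertex. By (8), every $x_t$ with $t\le N$ is within $8\sqrt W/j$ of a selected vertex. Let $V$ be spanned by the vectors $F(x)$ and $A^*G(Ax)$ at the selected vertices $x$.

By (S4), $g_t$ is within $\varepsilon/2$ of $F(x_t)$ or of $A^*G(Ax_t)$. Concavity gives $\omega(l)\le\frac\varepsilon2(1+l/\tau)$ for all $l\ge0$. Hence
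$$\mathrm{dist}(g_t,V)\le\varepsilon\Big(1+\frac{4\sqrt W}{j\tau}\Big).$$
The right side of (10) is therefore at most $640/\tau^2+10240W/(j^2\tau^4)$. This implies (9).

**Step 2.** *We have $N\le1100E$.*

We split the eigenvalues into three groups. First, $\mu_2\le\mu_1\le320/(\tau\varepsilon)^2\le320/\tau^4$, so $1+\mu_2\le1+\mu_1\le b_1^4$.

Second, let $j<n$. Since $j\mu_{3j}\le\sum_{i>2j}\mu_i$ and $b_j>1$, inequality (9) gives
$$1+\mu_i\le b_j^4(2+W/j)\qquad(i=3j,\,3j+1,\,3j+2).$$

Third, (9) with $j=n$ gives $\sum_{i\ge3n}\mu_i\le n+W/40$.

Using $\log(2+t)\le1+\sqrt t$ and $\sum_{j<n}j^{-1/2}\le2\sqrt n$, we get
$$\begin{aligned}\log\det(I+M)&\le8\log b_1+12\sum_{j<n}\log b_j+3\big(n+2\sqrt{nW}\big)+n+\frac W{40}\\&\le20E+40n+\frac W4+\frac W{40}.\end{aligned}$$
The last line uses $6\sqrt{nW}\le36n+W/4$. With (8) and $n\le2E$, this yields $\frac{19}{40}W\le100E$. Thus $N\le5W\le1100E$.

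**Step 3.** *The total count.*

The final pass has $N\le2200E$. A pass contains at most $2N$ cuts and $N$ doubles between passes, so there are at most $8800E$ cuts. Each costs three evaluations, apart from halvings of $\gamma$. Since $\gamma$ is never increased, the whole run has at most $\log_2(2\varepsilon/\tau)\le2E$ halvings. The stored points cost at most $2+2/\delta$ evaluations. As $1\le E\le\mathcal N(\varepsilon/150)$, the theorem follows. □

Taking $X=D$, $u\in C$ and $\delta=1$ proves the upper bound in (2).

**Remark** The first term of $\mathcal N(\varepsilon/150)$ is at least $\log(150/\varepsilon)$. So choose $\delta_k=1/\log(e/\varepsilon_k)$ in Algorithm 2. On every class $\mathcal P(s,\omega)$, iteration $k$ then produces an $\varepsilon_k$-solution with $O(\mathcal N(\varepsilon_k/150))$ evaluations. Thus the strong convergence in Theorem 1 does not increase the order of the cost of an iteration.

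For the minimum-norm problem, $\Phi(x)=x$, there is also an upper-level estimate. If $\|x^*\|\le1$, one call with $u=0$ returns an $\varepsilon$-solution with $\|x\|<\|x^*\|+\delta$.

## 4 Lower bounds and examples

Let $J(\varepsilon)$ be the number of nonzero terms in (1).

**Theorem 3** *Fix a class $\mathcal P(s,\omega)$ and let $0<\varepsilon\le1/12$.*

(a) *A deterministic method that finds an $\varepsilon$-solution of every problem in the class needs at least $\frac13\mathcal N(2048\varepsilon)$ evaluations in the worst case.*

(b) *A measurable randomized method that succeeds with probability at least $1/2$ on every problem in the class needs a budget of at least $J(2048\varepsilon)$ evaluations.*

*Both statements remain true if $F$ and $G$ are also required to be inverse strongly monotone and weak-to-strong continuous.*

*Proof* Put
$$\tau=\omega^{-1}(8\varepsilon)\le8\varepsilon,\qquad\theta=\varepsilon\tau,\qquad\rho_j=\frac{\min\{1,s_j/\varepsilon\}}\tau.$$
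The indices with $\rho_j>256\sqrt j$ form an initial segment $1,\dots,n$. Since $\omega^{-1}(2048\varepsilon)\ge256\tau$, we have
$$n\ge J(2048\varepsilon),\qquad\sum_{j\le n}\log\frac{\rho_j}{256\sqrt j}\ge\mathcal N(2048\varepsilon).\tag{11}$$
We may assume that $n\ge1$.

**Step 1.** *A family of problems in the class.*

Let $\mathcal H_1=\mathbb R\times\ell^2$, with points $x=(\xi,z)$, and let $\mathcal H_2=Q=\mathbb R$. Put
$$C=\{(\xi,z):|\xi|\le\tfrac14,\ \|z\|\le\tfrac14\},\qquad Ax=\xi,\qquad G(\xi)=P_{[-2\varepsilon,2\varepsilon]}(8\varepsilon\xi/\tau).$$
Let $e_1,\dots,e_n$ be orthonormal in $\ell^2$. Call a finite list of affine functions $l_i(z)$ *regular* if the following conditions hold.

- Each gradient is a multiple of some $e_j$.
- The gradients parallel to $e_j$ have norms at most $\min\{\varepsilon,s_j\}$, and their squared norms sum to at most $4\varepsilon^2$.
- Some $z^\circ$ with $\|z^\circ\|\le1/4$ satisfies $l_i(z^\circ)\le0$ for all $i$.

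Given a regular list, let $F$ be the mapping of Lemma 3 for $y_i(x)=2\varepsilon\xi+l_i(z)$. By Cauchy–Schwarz in each direction $e_j$, followed by Lemma 3(iii),
$$\|F(x)-F(x')\|^2\le4\varepsilon^2\Big[\Big(\sum_iq_i\Big)^2+\sum_iq_i^2\Big]\le\frac{8\varepsilon}\tau\langle F(x)-F(x'),x-x'\rangle.$$
Thus $F$, like $G$, is $\tau/(8\varepsilon)$-inverse strongly monotone. Both mappings have norm at most $\sqrt5\,\varepsilon<1$. Their increments over a distance $t$ are therefore at most $8\varepsilon\min\{1,t/\tau\}$, which is at most $\omega(t)$ by concavity. They depend continuously on finitely many coordinates, so they are weak-to-strong continuous.

By Lemma 3(i), $F$ takes values in the convex hull of $0$ and the gradients of the $y_i$. The subspace $\mathbb R\times\mathrm{span}\{e_i:i<j\}$ then shows that $d_j(K)\le s_j$. Finally, $F(0,z^\circ)=0$ and $G(0)=0$, so $\Omega\ne\emptyset$. Hence the problem belongs to $\mathcal P(s,\omega)$. The mapping $G$ is the same for all lists, so only evaluations of $F$ carry information.

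**Step 2.** *If $\max_il_i(z)\ge3\theta/2$, then $x=(\xi,z)$ is not an $\varepsilon$-solution.*

Suppose that it is. Then $|G(\xi)|\le\varepsilon$, so $|\xi|\le\tau/8\le\varepsilon$. It follows that $\max_iy_i(x)\ge3\theta/2-\theta/4\ge\theta$. By Lemma 3(i), the first coordinate of $F(x)$ is $2\varepsilon$. Since $|\xi-2\varepsilon|\le3\varepsilon\le1/4$, the first coordinate of $x-P_C(x-F(x))$ is also $2\varepsilon$. This is a contradiction.

**Step 3.** *Construction of the lists for (a).*

Take for $e_j$ the coordinate vectors. For $j\le n$ put
$$m_j=\Big\lfloor\log_{16}\frac{\rho_j}{8\sqrt n}\Big\rfloor\ge1,\qquad m=\sum_{j\le n}m_j.$$
From $n^n\le4^nn!$ and (11),
$$m\ge\sum_{j\le n}\log_{16}\frac{\rho_j}{128\sqrt n}\ge\sum_{j\le n}\log_{16}\frac{\rho_j}{256\sqrt j}\ge\tfrac13\mathcal N(2048\varepsilon).\tag{12}$$

For $0\le k\le m_j$ define
$$\theta_k=2\cdot16^k\theta,\qquad r_{j,k}=\frac{4^{k-m_j}}{2\sqrt n},\qquad\kappa_{j,k}=\frac{2\theta_k}{r_{j,k}},$$
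$$\varphi_{j,k}(z)=\kappa_{j,k}|z_j-c_{j,k}|-\theta_k.$$
Here $c_{j,m_j}=0$ and $c_{j,k}=c_{j,k+1}\pm r_{j,k}$ for $k<m_j$. The $m$ signs will be chosen in Step 4.

For any signs, the two affine pieces of all the $\varphi_{j,k}$ form a regular list, in any order. Indeed,
$$\kappa_{j,k}=4^{k-m_j}\cdot8\theta\sqrt n\,16^{m_j}\le4^{k-m_j}\min\{\varepsilon,s_j\},$$
which gives both conditions on the norms. Also $|c_{j,0}-c_{j,k}|\le r_{j,k}/3$. So the point $z^\circ=\sum_jc_{j,0}e_j$ has norm at most $1/6$ and satisfies $\varphi_{j,k}(z^\circ)\le-\theta_k/3$.

For $1\le k\le m_j$, the triangle inequality gives
$$\varphi_{j,k-1}\le\tfrac14\varphi_{j,k}+\tfrac5{16}\theta_k\le\max\{\varphi_{j,k},\theta_k\}.\tag{13}$$

**Step 4.** *Proof of (a).*

We build the list while the method runs. Initially it contains the pieces of the functions $\varphi_{j,m_j}$. We then treat the levels $k=m_1-1,\dots,0$ in turn. At level $k$, call $j$ *open* if $m_j>k$ and $c_{j,k}$ has not been fixed. We move to the next level when no index is open.

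When the method presents a point $(\xi,z)$, choose an open $j$ that maximizes $\kappa_{j,k}|z_j-c_{j,k+1}|$. Choose its sign so that
$$|z_j-c_{j,k}|=|z_j-c_{j,k+1}|+r_{j,k}.$$
Append the two pieces of $\varphi_{j,k}$, and answer with the value of the mapping defined by the current list. We have
$$\varphi_{j,k}(z)=\kappa_{j,k}|z_j-c_{j,k+1}|+\theta_k\ge\theta_k\ge2\theta.\tag{14}$$

For every other open $i$, the choice of $j$ gives $\varphi_{i,k}(z)\le\varphi_{j,k}(z)$, whichever sign is chosen later. By (13), a function $\varphi_{i,k'}$ appended at a lower level is at most $\max\{\varphi_{i,\min\{k,m_i\}},\theta_k\}$. The function $\varphi_{i,\min\{k,m_i\}}$ is either already listed or belongs to an open index. Hence no later function exceeds the current maximum at $z$. By Lemma 3(ii), our answer agrees with the final mapping $F$. By (14) and Step 2, the presented point is not an $\varepsilon$-solution.

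This can be done for $m$ points. If the method makes fewer than $m$ evaluations, treat its output as one more presented point and fix any remaining signs arbitrarily. The method fails on the resulting problem. Now (12) proves (a).

**Step 5.** *Proof of (b).*

Let $e_1,\dots,e_n$ be a uniformly random orthonormal system in $\mathbb R^d\subset\ell^2$, where $d>n$. Put $\kappa=16\theta\sqrt n\le\min\{\varepsilon,s_n\}$ and
$$l_j(z)=\kappa\langle e_j,z\rangle+(3-j/n)\theta\qquad(1\le j\le n).$$
This list is regular, with $z^\circ=-(3\theta/\kappa)\sum_je_j$.

Take a method with fewer than $n$ evaluations. Consider the modified run in which its $t$th query to $F$ is answered using only $l_1,\dots,l_t$. Let $(\xi^t,z^t)$ be these queries, followed by the output. Conditionally on the random seed and on $e_1,\dots,e_{t-1}$, the point $z^t$ is fixed. Each $e_j$ with $j\ge t$ is then uniform on the unit sphere of a subspace of dimension $d-t+1$. Thus $\mathbb E\langle e_j,z^t\rangle^2\le1/(d-n)$. By Chebyshev's inequality and a union bound, the event
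$$\kappa|\langle e_j,z^t\rangle|\le\frac\theta{2n}\quad\text{for all }t\text{ and all }j\ge t$$
has probability tending to one as $d\to\infty$.

On this event, $l_j(z^t)\le l_t(z^t)$ for $j>t$, and $l_t(z^t)\ge3\theta/2$. By Lemma 3(ii) and induction, the modified run coincides with the true one. By Step 2, its output is not an $\varepsilon$-solution. For large $d$, some fixed system therefore makes the method fail with probability greater than $1/2$. With (11), this proves (b). □

Theorems 2 and 3 together give (2). In the following examples, $\asymp$ denotes equality up to factors independent of $\varepsilon$ as $\varepsilon\to0$.

**Example 1** Let $\omega(t)=t^\nu$ with $0<\nu\le1$, and let $s_j=j^{-a}$ with $a\ge0$. Put $n=\varepsilon^{-p}$, with $p$ given by (3). The fraction in (1) is at most one for $j\ge n$. For $j<n$ it lies between $(n/j)^{1/2}$ and $(n/j)^{a+1/2}$. Hence
$$\mathrm{comp}(\varepsilon)\asymp\mathcal N(\varepsilon)\asymp J(\varepsilon)\asymp\varepsilon^{-p},$$
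and randomized methods need the same order. Compactness improves the exponent exactly when $a>\nu/2$. With $\varepsilon_k=2^{-k}$ and $\delta_k$ as in the Remark, the cumulative cost of Algorithm 2 through iteration $k$ is also $O(\varepsilon_k^{-p})$.

**Example 2** Take $\nu=1$ and $a=0$ above. The mappings in Theorem 3 are then $1$-inverse strongly monotone, which is the type of mapping considered in [6], and order $\varepsilon^{-2}$ evaluations are necessary. For a single variational inequality of this type, $P_C(I-F)$ is nonexpansive and Halpern's iteration needs only $O(\varepsilon^{-1})$ evaluations [14, 15]. This acceleration therefore cannot be extended to the split problem.

**Example 3** Let $\omega(t)=t^\nu$ and $s_j=\exp(1-j^b)$ with $b>0$, and put $L=\log(1/\varepsilon)$. There are $O(L^{1/b})$ nonzero terms in (1), each of size $O(L)$. Those with $j\le L^{1/b}$ have order $L$. Hence
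$$\mathrm{comp}(\varepsilon)\asymp\log^{1+1/b}(1/\varepsilon),$$
although the ranges may be infinite-dimensional and the mappings need not be Lipschitz.

If instead $s_j=1$ for $j\le n$ and $s_j=0$ for $j>n$, then $\mathrm{comp}(\varepsilon)\asymp(n/\nu)\log(1/\varepsilon)$, with absolute constants for all sufficiently small $\varepsilon$.

## 5 Conclusion

On the classes $\mathcal P(s,\omega)$, the sum (1) gives the deterministic evaluation complexity of the split pseudomonotone variational inequality problem, up to absolute constant factors in the count and in the accuracy. One linesearch procedure attains it for all $s$ and $\omega$, and under $(A_1)$–$(A_3)$ it yields a strongly convergent method for the bilevel problem. The bounds concern the lower-level residual. We have not estimated $\|x^k-x^*\|$ or the arithmetic cost of the auxiliary problems, and for general $s$ and $\omega$ our randomized lower bound can be smaller than the deterministic one.

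## References

1. Anagnostides, I., Farina, G., Sandholm, T., Zhang, B.H.: A polynomial-time algorithm for variational inequalities under the Minty condition. arXiv:2504.03432
2. Anh, P.K., Anh, T.V., Muu, L.D.: On bilevel split pseudomonotone variational inequality problems with applications. Acta Math. Vietnam. **42**, 413–429 (2017)
3. Anh, T.V.: Linesearch methods for bilevel split pseudomonotone variational inequality problems. Numer. Algorithms **81**, 1067–1087 (2019)
4. Bullins, B., Guzmán, C., Martínez-Rubio, D., Molina, M.: The first-order oracle complexity of Lipschitz convex optimization in nondual settings. arXiv:2609.20687
5. Ceng, L.C., Ghosh, D., Shehu, Y., Yao, J.C.: Triple-adaptive subgradient extragradient with extrapolation procedure for bilevel split variational inequality. J. Inequal. Appl. (2023)
6. Censor, Y., Gibali, A., Reich, S.: Algorithms for the split variational inequality problem. Numer. Algorithms **59**, 301–323 (2012)
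7. Cesa-Bianchi, N., Conconi, A., Gentile, C.: A second-order perceptron algorithm. SIAM J. Comput. **34**, 640–668 (2005)
8. Crammer, K., Mohri, M., Pereira, F.: Gaussian margin machines. In: Proceedings of AISTATS (2009)
9. Dang, C.D., Lan, G.: On the convergence properties of non-Euclidean extragradient methods for variational inequalities with generalized monotone operators. Comput. Optim. Appl. **60**, 277–310 (2015)
10. Gladin, E.: Dimension-adaptive accuracy certificates for convex optimization. arXiv:2610.11448
11. Iusem, A.N., Svaiter, B.F.: A variant of Korpelevich's method for variational inequalities with a new search strategy. Optimization **42**, 309–321 (1997)
12. Khachiyan, L.G.: An inequality for the volume of inscribed ellipsoids. Discrete Comput. Geom. **5**, 219–222 (1990)
13. Konnov, I.V.: Combined Relaxation Methods for Variational Inequalities. Springer, Berlin (2001)
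14. Lieder, F.: On the convergence rate of the Halpern-iteration. Optim. Lett. **15**, 405–418 (2021)
15. Sabach, S., Shtern, S.: A first order method for solving convex bilevel optimization problems. SIAM J. Optim. **27**, 640–660 (2017)
16. Mosco, U.: Convergence of convex sets and of solutions of variational inequalities. Adv. Math. **3**, 510–585 (1969)
17. Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
18. Pinkus, A.: n-Widths in Approximation Theory. Springer, Berlin (1985)
19. Owolabi, A.O.-E., Alakoya, T.O., Mewomo, O.T.: A self-adaptive inertial extragradient method for a class of split pseudomonotone variational inequality problems. Open Math. **21** (2023). doi:10.1515/math-2022-0571
20. Rodomanov, A., Nesterov, Y.: Subgradient ellipsoid method for nonsmooth convex problems. Math. Program. **199**, 305–341 (2023)
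21. Takahashi, W., Takeuchi, Y., Kubota, R.: Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces. J. Math. Anal. Appl. **341**, 276–286 (2008)
22. Tanaka, H.: Stochastic differential equations with reflecting boundary condition in convex regions. Hiroshima Math. J. **9**, 163–177 (1979)
23. Tarasov, S.P., Khachiyan, L.G., Erlikh, I.I.: The method of inscribed ellipsoids. Soviet Math. Dokl. **37**, 226–230 (1988)
24. Woodworth, B., Srebro, N.: Lower bound for randomized first order convex optimization. arXiv:1709.03594
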